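# A Short Proof of the Dual Convergence Theorem for the Smoothing Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Zibulevsky's smoothing method of multipliers for convex sum-max problems. Its dual form is a proximal point algorithm on a box. The main theorem about this algorithm states that the dual values never decrease and that every accumulation point is optimal. We give a short proof, for exact steps and smoothing parameters bounded away from zero. The proximal term is exactly quadratic on the box contracted by one half toward the current iterate, so it suffices to compare each step with one trial point in that region. The proof uses no subgradients and no estimates near the barrier. It also gives an $O(1/k)$ bound on the error in the dual value.

## 1 Introduction

Our setting is the sum-max problem

$$\min_{x\in\mathbb{R}^n}\Big\{F(x)=f(x)+\sum_{i=1}^{m}\max\,[\alpha h_i(x),\ \beta h_i(x)]\Big\},\tag{1}$$

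in which $\alpha<\beta$ are real numbers and $f,h_1,\dots,h_m$ are differentiable convex functions on $\mathbb{R}^n$. We require $\alpha\ge0$ unless all the $h_i$ are affine. Constants $\alpha_i,\beta_i$ that vary with $i$ need only a change of notation.

Zibulevsky [12] introduced a method of multipliers for (1), based on a quadratic-logarithmic smoothing of the maximum. His main result [12, Theorem 2] concerns the equivalent dual proximal algorithm. It asserts that the iterates are feasible, that their dual values are nondecreasing, and that their accumulation points exist and are dual optimal.

**Approaches to convergence** The analysis of multiplier methods through dual proximal algorithms goes back to Rockafellar [7], and was extended to nonquadratic penalties in [10, 11, 3], among other works. The proximal term is then a barrier, and the difficulty is to control iterates that approach the boundary.

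The proof in [12], which draws on [3], is by contradiction. It bounds subgradients away from the optimality conditions, uniformly near a nonoptimal accumulation point. Two further propositions, on the first and second derivatives of the barrier, convert that bound into a fixed increase of the objective.

General theories of interior proximal methods also work with derivatives of the barrier. Silva, Eckstein and Humes [9] obtain subsequential convergence from a regularity condition near the boundary and a stepsize bound involving curvature. The approach of [2, 8, 1] combines the optimality condition of each step with a three-point inequality for the gradient of the proximal term. It can give convergence of the whole sequence, which is claimed neither in [12] nor here. Applying either theory requires checking its hypotheses on the barrier branches.

In this article we avoid those branches. Wherever the iterate lies, the first half of the segment joining it to a dual solution is in the region where the proximal term is quadratic. Comparing the step with a point of this half-segment gives one inequality, and both monotonicity and convergence follow from it.

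Comparison along a segment is a known device, which we take from Nesterov [5, Theorem 4]. Function-value comparisons for general surrogate methods appear in Mairal [4, Proposition 2.2] and in Razaviyayn, Hong and Luo [6, Theorem 1]. These two results assume, respectively, a Lipschitz gradient for the approximation error and a continuous surrogate on the closed feasible set. The barrier satisfies neither assumption. The quadratic branch of the proximal term is already displayed in [12, (40)]. Our contribution is to observe that it covers a contracted copy of the whole box, so that the segment comparison works uniformly up to the boundary. No result of the cited papers is assumed below.

## 2 The Smoothing Function

For $\alpha\le\mu\le\beta$ and $c>0$, the quadratic-logarithmic function of [12] is

$$\varphi(t,\mu,c)=\begin{cases}\alpha t-c\tau_1^2\log\dfrac{t}{\tau_1}+s_1, & t<\tau_1,\\[2mm] \mu t+\dfrac{ct^2}{2}, & \tau_1\le t\le\tau_2,\\[2mm] \beta t-c\tau_2^2\log\dfrac{t}{\tau_2}+s_2, & t>\tau_2,\end{cases}\tag{2}$$

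where

$$\tau_1=\frac{\alpha-\mu}{2c}\le0,\qquad \tau_2=\frac{\beta-\mu}{2c}\ge0.$$

The constants $s_1,s_2$ are fixed by continuity, and a logarithmic term is omitted if its $\tau_j$ is zero.

We write $\varphi'$ for the derivative in $t$. On the three branches it equals $\alpha-c\tau_1^2/t$, $\mu+ct$ and $\beta-c\tau_2^2/t$. These expressions are nondecreasing and agree at the junctions. Hence:

(φ1) $\varphi(\cdot,\mu,c)$ is convex and differentiable, with $\alpha\le\varphi'\le\beta$;

(φ2) $\varphi(t,\mu,c)=\mu t+ct^2/2$ for $\tau_1\le t\le\tau_2$.

Nothing else about $\varphi$ will be used.

## 3 Lagrangian, Augmented Lagrangian and the Dual Problem

Let $B=[\alpha,\beta]^m$. Following [12], define

$$L(x,u)=f(x)+\sum_{i=1}^m u_ih_i(x),\qquad M(x,u,c)=f(x)+\sum_{i=1}^m\varphi(h_i(x),u_i,c),$$

the latter for $u\in B$. Our sign assumption makes $L(\cdot,u)$ convex for every $u\in B$. The dual problem is

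$$G^*=\max_{u\in B}G(u),\qquad\text{where}\quad G(u)=\inf_x L(x,u).\tag{3}$$

As an infimum of affine functions, $G:\mathbb{R}^m\to[-\infty,\infty)$ is concave and upper semicontinuous. Since $B$ is compact, the maximum in (3) is attained, and $G^*<\infty$.

## 4 The Method of Multipliers

Choose $u^0\in B$ and smoothing parameters satisfying

$$c_k\ge\underline c>0,\qquad k=0,1,\dots\tag{4}$$

Iteration $k$ consists of a minimization, whose minimum is assumed to be attained, and a multiplier update:

$$x^{k+1}\in\arg\min_x M(x,u^k,c_k),\tag{5}$$

$$u_i^{k+1}=\varphi'(h_i(x^{k+1}),u_i^k,c_k),\qquad i=1,\dots,m.\tag{6}$$

Condition (4) covers all the parameter rules of [12]: constant, geometrically increasing, and increasing up to a cap. As in the theorem of [12], the update is exact. The optional safeguards on the multipliers in that paper's implementation are not considered.

## 5 The Dual Proximal Point Algorithm and its Convergence

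We now state the dual form of the method and the convergence theorem. The proofs are in Appendix A. Put

$$\varphi^*(\lambda,\mu,c)=\sup_t\{\lambda t-\varphi(t,\mu,c)\},\qquad D_k(w,u)=\sum_{i=1}^m\varphi^*(w_i,u_i,c_k).\tag{7}$$

Starting from $u^0\in B$, the proximal point algorithm is

$$u^{k+1}\in\arg\max_{w\in\mathbb{R}^m}\{G(w)-D_k(w,u^k)\}.\tag{8}$$

As usual, (8) means that a finite maximum is attained. An objective identically equal to $-\infty$ defines no step.

The first lemma is the correspondence of [12, Lemma 3]. It serves only to transfer the theorem from (8) to the method (5)–(6).

**Lemma 1 [a multiplier step is a proximal step]** *If $u^k\in B$ and (5)–(6) hold, then $u^{k+1}\in B$ is the unique maximizer in (8), and the maximum is finite.*

The second lemma contains all that we need to know about the proximal term. The norm is Euclidean.

**Lemma 2 [the proximal term is quadratic on a contracted box]** *Let $u\in B$. Then*

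(D1) *$D_k(w,u)\ge0$ for every $w$;*

(D2) *$D_k(w,u)=\infty$ for $w\notin B$;*

(D3) *for every $v\in B$ and $0\le\theta\le\frac12$,*

$$D_k\big(u+\theta(v-u),\,u\big)=\frac{\theta^2\|v-u\|^2}{2c_k}.$$

In particular, step (8) exists whenever $u^k\in B$ and $G(u^k)$ is finite. Indeed, its objective is then upper semicontinuous, finite at $u^k$, and equal to $-\infty$ outside $B$.

**Theorem 1 [monotonicity and optimality of accumulation points]** *Let $\varphi$ be the function (2), or any function satisfying (φ1) and (φ2). Let $\{u^k\}$ be generated by (8) from $u^0\in B$, with parameters satisfying (4). Then*

*(a) every $u^k$ lies in $B$, and $G(u^{k+1})\ge G(u^k)$ for all $k$;*

*(b) $G(u^k)\to G^*$, the sequence $\{u^k\}$ has accumulation points, and each of them solves the dual problem (3).*

This contains Theorem 2 of [12]. The inequality that proves it also gives a rate, in terms of the constant

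$$C=\frac{m(\beta-\alpha)^2}{2\underline c}.$$

**Corollary 1** *Under the assumptions of Theorem 1,*

$$G^*-G(u^k)\le\frac{4\max\{G^*-G(u^1),\,C\}}{k+3},\qquad k\ge1.$$

## 6 Conclusions

The dual convergence theorem of [12] depends on two features of the proximal term: it confines the iterates to the box, and it is a nonnegative function that is quadratic on the first half of every feasible segment from the current iterate. The logarithmic form of the outer branches plays no role. For exact steps and parameters bounded away from zero, one comparison of function values gives monotonicity, optimality of the accumulation points, and an $O(1/k)$ rate for the dual values.

## Appendix A

**Proof of Lemma 1** By (φ1), $u^{k+1}\in B$. Write $x=x^{k+1}$. The definitions of $G$ and $\varphi^*$ give, for every $w\in\mathbb{R}^m$,

$$G(w)-D_k(w,u^k)\ \le\ L(x,w)-D_k(w,u^k)\ \le\ M(x,u^k,c_k).$$

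The second inequality is an equality exactly when, for each $i$, the point $t=h_i(x)$ maximizes the concave function $w_it-\varphi(t,u_i^k,c_k)$. By (6), this means $w=u^{k+1}$.

For this $w$ the first inequality is also an equality, because $L(\cdot,u^{k+1})$ is convex and

$$\nabla_xL(x,u^{k+1})=\nabla_xM(x,u^k,c_k)=0.\qquad\square$$

**Proof of Lemma 2** Since $\varphi(0,\mu,c)=0$, taking $t=0$ in (7) gives (D1).

If $\lambda>\beta$, then (φ1) gives $\lambda t-\varphi(t,\mu,c)\ge(\lambda-\beta)t$ for $t\ge0$, so $\varphi^*(\lambda,\mu,c)=\infty$. The case $\lambda<\alpha$ is symmetric. This proves (D2).

For (D3), fix $i$ and put

$$\mu=u_i,\qquad\lambda=\mu+\theta(v_i-\mu),\qquad t=\frac{\theta(v_i-\mu)}{c_k}.$$

Because $\alpha\le v_i\le\beta$ and $0\le\theta\le\frac12$, we have $\tau_1\le t\le\tau_2$. Thus $\varphi'(t,\mu,c_k)=\mu+c_kt=\lambda$, and by convexity the supremum in (7) is attained at $t$. Its value is

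$$(\lambda-\mu)t-\frac{c_kt^2}{2}=\frac{\theta^2(v_i-u_i)^2}{2c_k}.$$

Summing over $i$ gives (D3). □

**Proof of Theorem 1**

(a) The maximum in (8) is finite. By (D2) and induction, $u^k\in B$ for all $k$, and $G(u^k)$ is finite for $k\ge1$. If $G(u^0)=-\infty$, monotonicity at the first step is trivial, and we start from $k=1$.

Let $u^*$ solve (3), and put $w=u^k+\theta(u^*-u^k)$ with $0\le\theta\le\frac12$. Since $\|u^*-u^k\|^2\le m(\beta-\alpha)^2$,

$$\begin{aligned}G(u^{k+1})&\ge G(u^{k+1})-D_k(u^{k+1},u^k)&&\text{by (D1)}\\&\ge G(w)-D_k(w,u^k)&&\text{by (8)}\\&\ge(1-\theta)G(u^k)+\theta G^*-C\theta^2&&\text{by concavity and (D3).}\end{aligned}$$

In terms of $e_k=G^*-G(u^k)\ge0$, this reads

$$e_{k+1}\le(1-\theta)e_k+C\theta^2,\qquad0\le\theta\le\tfrac12.\tag{9}$$

Taking $\theta=0$ proves (a).

(b) By (a), $e_k$ decreases to a finite limit $e\ge0$. Letting $k\to\infty$ in (9) gives $e\le C\theta$ for every $\theta\in(0,\frac12]$, so $e=0$.

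Accumulation points exist because $B$ is compact. If $u^{k_j}\to\bar u$, then $\bar u\in B$, and upper semicontinuity gives $G(\bar u)\ge\lim_jG(u^{k_j})=G^*$. □

**Proof of Corollary 1** Let $K=\max\{e_1,C\}$. The bound $e_k\le4K/(k+3)$ holds for $k=1$. If it holds for some $k\ge1$, then (9) with $\theta=2/(k+3)$ gives

$$e_{k+1}\le\frac{4K(k+1)}{(k+3)^2}+\frac{4K}{(k+3)^2}=\frac{4K(k+2)}{(k+3)^2}\le\frac{4K}{k+4}.\qquad\square$$

## References

[1] Auslender, A. and Teboulle, M. (2006). "Interior Gradient and Proximal Methods for Convex and Conic Optimization", *SIAM Journal on Optimization* **16**, 697–725.

[2] Auslender, A., Teboulle, M. and Ben-Tiba, S. (1999). "Interior Proximal and Multiplier Methods Based on Second Order Homogeneous Kernels", *Mathematics of Operations Research* **24**, 645–668.

[3] Ben-Tal, A. and Zibulevsky, M. (1997). "Penalty/Barrier Multiplier Methods for Convex Programming Problems", *SIAM Journal on Optimization* **7**, 347–366.

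[4] Mairal, J. (2013). "Optimization with First-Order Surrogate Functions", *Proceedings of the 30th International Conference on Machine Learning*; arXiv:1305.3120.

[5] Nesterov, Yu. (2013). "Gradient Methods for Minimizing Composite Functions", *Mathematical Programming* **140**, 125–161; earlier version: CORE Discussion Paper 2007/76.

[6] Razaviyayn, M., Hong, M. and Luo, Z.-Q. (2013). "A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization", *SIAM Journal on Optimization* **23**, 1126–1153; arXiv:1209.2385.

[7] Rockafellar, R.T. (1976). "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming", *Mathematics of Operations Research* **1**, 97–116.

[8] Silva, P.J.S. and Eckstein, J. (2006). "Double-Regularization Proximal Methods, with Complementarity Applications", *Computational Optimization and Applications* **33**, 115–156.

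[9] Silva, P.J.S., Eckstein, J. and Humes, C., Jr. (2001). "Rescaling and Stepsize Selection in Proximal Methods Using Separable Generalized Distances", *SIAM Journal on Optimization* **12**, 238–261.

[10] Teboulle, M. (1992). "Entropic Proximal Mappings with Applications to Nonlinear Programming", *Mathematics of Operations Research* **17**, 670–690.

[11] Tseng, P. and Bertsekas, D.P. (1993). "On the Convergence of the Exponential Multiplier Method for Convex Programming", *Mathematical Programming* **60**, 1–19.

[12] Zibulevsky, M. (2005). "Smoothing Method of Multipliers for Sum-Max Problems", CCIT Report #555, Department of Electrical Engineering, Technion.
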